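# Database Matching Under General Adversarial Distortion: The Optimality of k-Anonymity and Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A publisher who inspects a database before anonymizing it can tailor the distortion to the data. We determine how much protection this provides, and which mechanism is best, for random databases with exponentially many users. The publisher may secretly delete and reorder columns, and may alter the remaining entries in any way that respects a distortion budget. The matcher holds a noisy labeled copy of the database, whose noise matrix is assumed only to have full row rank. When the budget applies to each row, the minimax fraction of re-identified users is a staircase in the database growth rate. Its values are $1,\frac12,\frac13,\dots$ and finally $0$, and its thresholds are single-letter. On the $k$th step $k$-anonymity is optimal among all mechanisms, and beyond the steps independent noise is optimal. When the budget applies on average, the exact privacy–utility tradeoff is the convex envelope of the same mechanisms. The matching scheme needs no seeds and never detects the deletion pattern. Finally, for arbitrary row distributions and up to a constant factor in the number of users, grouping remains optimal against a noiseless matcher. Against a noisy matcher, no mechanism protects essentially more users than grouping and row-by-row noise protect in total.

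## I. Introduction

Removing names from microdata does not prevent its rows from being linked to public records [2], [3]. Publishers therefore distort the data before releasing it. Two long-standing methods are to add independent noise and to make groups of $k$ records identical, which is called $k$-anonymity [3]. Many other mechanisms are available to a publisher who sees the whole database, and it is natural to ask whether any of them does better at the same distortion.

The information-theoretic study of database matching has mostly treated the distortion as a given random process. Cullina *et al.* [4], Shirani *et al.* [5] and Dai *et al.* [6] found matching thresholds under random noise. Bakirtas and Erkip [7], [8] added random column deletions and replications. Shariatnasab *et al.* [9] optimized the distortion within the class of memoryless mechanisms. As for $k$-anonymity, it limits the matcher's accuracy to $1/k$ (see, e.g., [10]), and Infeld [11] showed that partitions maximize the number of consistent matchings for a given number of candidate pairs. Neither fact compares mechanisms at equal distortion.

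Our starting point is [1], where Bakirtas and Erkip introduced a privacy-preserving *adversary* that observes the database and then deletes columns. In a noiseless model, they studied the growth rate at which near-perfect matching first fails, and argued that adversarial mechanisms outperform random ones. Their work leaves open what the best adversarial mechanism is, and how many users it protects once matching is no longer near-perfect.

We answer both questions for general additive costs, with secret column deletions and noisy side information. Theorems 1 and 2 give the minimax fraction of re-identified users under a row budget and an average budget. For uniform entries, the formula of [1] reappears as the first of infinitely many thresholds. Theorem 3 shows that the special role of the two classical mechanisms does not depend on the attributes being independent.

Several ingredients are known. Our thresholds $R_k$ have the form of the expurgated random-coding rates for list decoding [12], [13]; see [14] for related thresholds of random codes. The last threshold is the leakage–distortion function of [15], [16]. Our adversary does not see the matcher's noise, and so resembles the myopic jammer of [17]. The covering program of Section V is related to the one used for leakage under hard distortion in [18], and we round it with a theorem of Kahn [19], [20]. The new difficulties are that the adversary acts on all rows jointly, that the matcher may decode them jointly, and that altered entries can make several deletion patterns plausible at once.

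Section II gives the model. Section III states the results and constructs the matching schemes, and Section IV constructs the optimal mechanisms. Section V treats arbitrary row distributions, and Section VI concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$. Matrices are bold, $X_j$ is the $j$th row of $\mathbf X$, and $\mathsf X,\mathsf Y,\mathsf Z$ are single letters. The joint type of two rows is $\pi(x,y)$. Distances between distributions are in $\ell_1$, and $D(\cdot\|\cdot)$ is relative entropy. Logarithms are binary. We use the standard estimates of the method of types [21].

## II. Problem Formulation

All alphabets are finite.

**Definition 1 (Original and Labeled Databases).** The *original database* $\mathbf X$ is an $m\times n$ matrix with i.i.d. entries from a distribution $p$ of full support on $\mathfrak X$. Row $j$ belongs to user $j$. The *labeled database* $\mathbf Z$ is obtained by passing every entry independently through a channel $W:\mathfrak X\to\mathfrak Z$. We assume that $W$ is *identifiable*, meaning that the distributions $W(\cdot|x)$, $x\in\mathfrak X$, are linearly independent.

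The noiseless channel, every erasure or $q$-ary symmetric channel of positive capacity, and almost every channel with $|\mathfrak Z|\ge|\mathfrak X|$ are identifiable.

**Definition 2 (Cost).** A *cost* is a function $d:\mathfrak X\times\mathfrak Y\to[0,\infty]$ such that every $x$ has some $y$ with $d(x,y)=0$, and some $y$ has finite cost for every $x$. The cost between two rows is the average over their coordinates.

**Definition 3 (Key, Mechanism).** Fix $\delta\in[0,1)$ and let $N=n-\lfloor\delta n\rfloor$. A *key* is an injection $s:[N]\to[n]$. It deletes and reorders columns, mapping a row $x$ to $x^s=(x_{s(1)},\dots,x_{s(N)})$.

A *mechanism* observes $\mathbf X$ but not $\mathbf Z$. Using private randomness, it chooses a key $S$ and rows $\tilde Y_1,\dots,\tilde Y_m\in\mathfrak Y^N$. The cost of user $j$ is $c_j=d(X_j^S,\tilde Y_j)$. The mechanism has *row budget* $\Delta$ if $c_j\le\Delta$ for all $j$, and *average budget* $\Delta$ if $\frac1m\sum_j\mathbb E c_j\le\Delta$. The *released database* $\mathbf Y$ has rows $Y_{\Theta(j)}=\tilde Y_j$, where $\Theta$ is an independent uniform permutation of $[m]$.

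**Definition 4 (Matching Scheme, Risk).** A *matching scheme* observes only $(\mathbf Z,\mathbf Y)$ and guesses an owner $\phi(l)\in[m]$ for each released row $l$. Its *accuracy* is
$$\frac1m\sum_{l}\Pr\big(\phi(l)=\Theta^{-1}(l)\big).$$
The *risk* of a mechanism is the largest accuracy of any scheme against it. We write $V_n(\Delta)$ and $\bar V_n(\Delta)$ for the infimum of the risk under row budget $\Delta$ and average budget $\Delta$, respectively.

**Definition 5 (Growth Rate, Capacity).** We let $m=m_n$ have *growth rate* $R=\lim\frac1n\log m_n>0$, and put $r=R/(1-\delta)$, so that $m=2^{N(r+o(1))}$. The *adversarial matching capacity* is the supremum of the rates for which $V_n(\Delta)\to1$, or zero if there are none.

**Definition 6 (Grouping and Local Mechanisms).** Both of these keep the first $N$ columns in order. A *group* is a set of users for whom one common released row meets the row budget. A *grouping mechanism* partitions the users into groups and releases a common row for all members of each group. A *local mechanism* passes each row independently through the same channel.

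**Definition 7 (Thresholds).** Let $R_1(\Delta)=0$, and for $k\ge2$ let
$$R_k(\Delta)=\frac1{k-1}\min\Big\{D(P_{\mathsf X_1\cdots\mathsf X_k}\|p^k):\ \mathsf X_a\sim p\ \ \forall a,\ \ \frac1k\sum_{a=1}^k\mathbb E\,d(\mathsf X_a,\mathsf Y)\le\Delta\Big\},\tag{1}$$
where the minimum is over joint laws of $(\mathsf X_1,\dots,\mathsf X_k,\mathsf Y)$. Let
$$F(\Delta)=\min\big\{I(\mathsf Z;\mathsf Y):\ \mathbb E\,d(\mathsf X,\mathsf Y)\le\Delta\big\},\tag{2}$$
where the minimum is over laws of the form $p(x)W(z|x)P(y|x)$.

**Lemma 1 (Order of the Thresholds).** *The minimum in (1) is attained by a law that is invariant under permutations of $\mathsf X_1,\dots,\mathsf X_k$. For any such invariant law with marginals $p$, put $J_i=D(P_{\mathsf X_1\cdots\mathsf X_i}\|p^i)$. Then $J_i/(i-1)$ is nondecreasing for $2\le i\le k$. Moreover,*
$$R_k(\Delta)\le R_{k+1}(\Delta),\qquad (k-1)R_k(\Delta)\ge kF(\Delta)-\log|\mathfrak Y|.$$

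*Proof.* See Appendix A. ∎

## III. Main Results and Achievability

**Theorem 1 (Minimax Risk Under a Row Budget).** *For every $\Delta\ge0$,*
$$\lim_{n\to\infty}V_n(\Delta)=\begin{cases}1/k,&\text{if } R_k(\Delta)<r<\min\{R_{k+1}(\Delta),F(\Delta)\},\quad k=1,2,\dots\\[2pt] 0,&\text{if } r>F(\Delta).\end{cases}$$
*The value $1/k$ is attained by placing all but $o(m)$ users in groups of size $k$, and the value $0$ by a local mechanism. In particular, the adversarial matching capacity is*
$$(1-\delta)\min\{R_2(\Delta),F(\Delta)\}.$$

By Lemma 1, these cases cover every $r>0$ other than the thresholds themselves. The thresholds $R_k$ do not involve $W$. Thus noise in the matcher's data gives the publisher no benefit until $F(\Delta)$ falls below $r$, at which point the risk drops to zero.

For the average budget, define
$$\Delta_k=\min\{\Delta\ge0:R_k(\Delta)\le r\},\qquad \Delta_\infty=\min\{\Delta\ge0:F(\Delta)\le r\}.$$
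These are finite by Definition 2, and $\Delta_1=0$.

**Theorem 2 (Privacy–Utility Tradeoff Under an Average Budget).** *For every $r>0$ and $\Delta>0$,*
$$\lim_{n\to\infty}\bar V_n(\Delta)=\psi(\Delta)\triangleq\inf\Big\{\sum_k\frac{w_k}k:\ \sum_kw_k\Delta_k\le\Delta\Big\},$$
*where $w$ ranges over finitely supported distributions on $\{1,2,\dots\}\cup\{\infty\}$ and $1/\infty=0$.*

For the third result, let $\delta=0$ and fix the key to be the identity. Let the rows of $\mathbf X$ be i.i.d. from an *arbitrary* law $\mu$ on $\mathfrak X^n$. For $m$ users and a given row budget, write $v_m$, $v_m^{\rm grp}$ and $v_m^{\rm loc}$ for the least risk over all mechanisms, grouping mechanisms and local mechanisms.

**Theorem 3 (Arbitrary Row Distributions).** *For each $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$, such that the following hold for all $\mu$, $\Delta$, $m$ and $M\ge Cm$.*

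*(a) If $\mathbf Z=\mathbf X$, then $v_M^{\rm grp}\le v_m+\epsilon$. This remains true when the budget is replaced by arbitrary finite nonempty sets $\mathcal B(x)$ of permitted releases for each row $x$.*

*(b) If $d$ is finite and $n\ge n_0(\epsilon,W,d)$, then*
$$1-v_m(\Delta)\le\big[1-v_M^{\rm grp}(\Delta+\epsilon)\big]+\big[1-v_M^{\rm loc}(\Delta)\big]+\epsilon.$$

The factor $C$ does not affect growth rates. Part (a) covers, for example, Markov rows from which the adversary deletes different entries in different rows, at undisclosed positions.

Before the proofs, we evaluate Theorem 1 in an example and compare it with [1].

**Example (Entry Suppression).** Let $p$ be uniform on $q$ symbols. An entry may be kept at cost $0$ or replaced by $*$ at cost $1$, and all other changes have infinite cost. Let $W$ reveal each entry with probability $\alpha>0$ and erase it otherwise. Then
$$R_k(\Delta)=\frac{D(\Delta\,\|\,1-q^{1-k})}{k-1}\quad\text{for }\Delta\le1-q^{1-k},\qquad F(\Delta)=\alpha(1-\Delta)\log q\quad\text{for }\Delta\le1,$$
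where $D$ is the binary divergence, and $R_k(\Delta)=0$ for larger $\Delta$.

Indeed, the constraint in (1) says that the $\mathsf X_a$ all agree with probability at least $1-\Delta$. Data processing gives the lower bound on $R_k$, with equality for a law that is uniform on this event and uniform on its complement. Also $I(\mathsf Z;\mathsf Y)=\alpha I(\mathsf X;\mathsf Y)\ge\alpha(1-\Delta)\log q$, with equality for independent suppression.

For $q=2$, $\Delta=0.4$, $\alpha=0.6$ and $\delta=0$, the staircase is as follows.

| Growth rate $R$ | 0 to 0.029 | 0.029 to 0.198 | 0.198 to 0.302 | 0.302 to 0.360 | above 0.360 |
|---|---|---|---|---|---|
| Minimax risk | 1 | 1/2 | 1/3 | 1/4 | 0 |

**Remark 1.** For uniform $p$, the expression $R_2(\Delta)=D(\Delta\|1-1/q)$ is the capacity formula of [1], with $\Delta$ as the deletion budget. The worst-case analysis there lets the deleted positions depend on the row being tested, as suppression does. If one deletion pattern must serve all users and entries cannot be altered, Theorem 1 gives the noiseless capacity $(1-\delta)H(p)$, the same as for random deletions. The advantage of an adversarial mechanism therefore comes from treating different rows differently.

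We now prove the lower bounds in Theorems 1 and 2. The schemes do not depend on the mechanism, and every $o(1)$ in this section is uniform over mechanisms.

### A. Testing a Pair of Rows

For a *level* $t\ge0$, let $\mathcal K_t$ be the compact convex set of laws $Q$ on $\mathfrak X\times\mathfrak Y$ with first marginal $p$ and $\mathbb E_Qd\le t$. Put $(WQ)(z,y)=\sum_xW(z|x)Q(x,y)$. This linear map does not increase distances. By identifiability it is injective, so there is a constant $\kappa$ with
$$\|Q-Q'\|\le\kappa\|WQ-WQ'\|.\tag{3}$$

Fix a tolerance $\xi>0$. For a user $j$, a released row $l$, a key $s$ and a level $t$, we say that the pair $(j,l)$

- *passes at $(s,t)$* if $\pi(Z_j^s,Y_l)$ is within $\xi$ of $W\mathcal K_t$;
- *is genuine at $(s,t)$* if $\pi(X_j^s,Y_l)$ is within $2\kappa\xi$ of $\mathcal K_t$.

The matcher can check the first property but not the second.

**Lemma 2 (Reliability Under All Keys).** *Fix an integer $\bar L$ and a finite set $\mathcal T$ of levels with $F(t)>r$ for all $t\in\mathcal T$. There is $\xi>0$ such that, for every $\epsilon>0$, the following hold with probability $1-o(1)$, simultaneously for all keys and all levels in $\mathcal T$.*

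1. *At most $\epsilon m$ users $j$ have $c_j\le t$ while $(j,\Theta(j))$ fails to pass at $(S,t)$.*
2. *At most $\epsilon m$ users belong to a pair that passes at $(s,t)$ without being genuine at $(s,t)$.*
3. *Let $2\le k\le\bar L$, and let $(s_a,t_a)_{a\le k}$ satisfy $R_k(\frac1k\sum_at_a)>r$. Consider the tuples $(j_1,\dots,j_k)$ of distinct users for which some $l$ makes every $(j_a,l)$ genuine at $(s_a,t_a)$. Any pairwise disjoint family of these tuples has at most $\epsilon m$ members.*

*Proof.* See Appendix B. ∎

### B. Candidate Lists Without Deletion Detection

The adversary can alter column histograms, so we cannot detect the key as in [1]. Instead, we accept any key that explains many new pairs, and show that this can happen only a bounded number of times.

Let $\mathcal T$ be as in Lemma 2 and fix $\eta>0$. By Lemma 1, there is $K$ with $R_{K+1}(t)>r$ for all $t\in\mathcal T$. Put $L=\lfloor2K/\eta\rfloor+1$ and $\bar L=L|\mathcal T|$, and take $\xi$ from Lemma 2. A *matching* is a set of pairs $(j,l)$ in which no user and no row is repeated. For each $t\in\mathcal T$, proceed as follows.

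1. Start with empty lists $\Lambda_t(l)$, $l\in[m]$.
2. Search for a key $s$ and a matching of at least $\eta m$ pairs $(j,l)$, each of which passes at $(s,t)$ and has $j\notin\Lambda_t(l)$. If there is none, stop.
3. Add $j$ to $\Lambda_t(l)$ for each pair of this matching. Stop if $L$ matchings have been added at this level, and otherwise return to Step 2.

Call row $l$ *regular* if, for all distinct users $j_1,\dots,j_k$ and all levels with $j_a\in\Lambda_{t_a}(l)$,
$$R_k\Big(\frac1k\sum_at_a\Big)\le r.\tag{4}$$

**Lemma 3 (Candidate Lists).** *With probability $1-o(1)$, at most $\eta m/2$ rows are irregular, and for each $t\in\mathcal T$ at most $2\eta m$ users have $c_j\le t$ and $j\notin\Lambda_t(\Theta(j))$.*

*Proof.* Choose $\epsilon$ with $(\bar L+2^{\bar L}\bar L^2)\epsilon\le\eta/2$, and assume the conclusions of Lemma 2. At most $\bar L$ matchings are added, each with its own key and level. By part 2, each contains at most $\epsilon m$ pairs that are not genuine. Set aside the at most $\bar L\epsilon m$ rows in such pairs.

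Any other irregular row has a tuple of users violating (4). Its pairs come from $k\ge2$ distinct matchings and are all genuine. Fix this set of matchings, and consider all the rows for which it supplies a violating tuple. A user occurs in at most $k$ of these tuples, once per matching. A maximal disjoint subfamily therefore contains at least a $1/k^2$ fraction of them, and by part 3 there are at most $k^2\epsilon m$ such rows. Summing over the at most $2^{\bar L}$ sets of matchings proves the first claim.

At any one level, a regular row has at most $K$ candidates, and every row has at most $L$. If $L$ matchings were added at level $t$, we would have
$$L\eta m\le\sum_l|\Lambda_t(l)|\le Km+L\eta m/2,$$
contrary to the choice of $L$. So the procedure stopped in Step 2. The true pairs form a matching, so fewer than $\eta m$ of those that pass at $(S,t)$ are unlisted. Part 1 now gives the second claim. ∎

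### C. Row Matching Schemes and Achievability

*Proof of the lower bound in Theorem 1.* Let $r<\min\{R_{k+1}(\Delta),F(\Delta)\}$. Build the lists with $\mathcal T=\{\Delta\}$, and guess uniformly from each nonempty list. By (4), a regular row has at most $k$ candidates. By Lemma 3, with probability $1-o(1)$, all but $3\eta m$ rows are regular and list their owner. The accuracy is at least $(1-3\eta)/k-o(1)$, and $\eta$ is arbitrary. ∎

*Proof of the lower bound in Theorem 2.* We may assume $\psi(\Delta)>0$. The function $\psi$ is convex and nonincreasing, and it vanishes at $\Delta_\infty$. It therefore has a supporting line $u\mapsto\lambda(\tau-u)$ at $\Delta$, with $\lambda>0$. Since $\psi(\Delta_k)\le1/k$,
$$\lambda(\tau-\Delta)=\psi(\Delta),\qquad\tau\le\Delta_\infty,\qquad\lambda(\tau-\Delta_k)\le\frac1k\quad(k\ge1).\tag{5}$$

Fix $\beta>0$ and let $\mathcal T=\{0,\beta,2\beta,\dots\}\cap[0,\tau)$. Each $t\in\mathcal T$ is below $\Delta_\infty$, so $F(t)>r$ and Lemma 3 applies. For each user $j$ listed for row $l$, let $t(j,l)$ be the least level at which it is listed. The scheme guesses $j$ with probability
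$$\lambda\big(\tau-t(j,l)\big),$$
provided these numbers sum to at most one. All remaining choices are arbitrary.

If a regular row has $k$ candidates, then (4) shows that their levels average at least $\Delta_k$. The sum is then at most $k\lambda(\tau-\Delta_k)\le1$, so the rule applies to every regular row.

Exclude the owners of irregular rows and the unlisted users of Lemma 3, at most $(2|\mathcal T|+1)\eta m$ users in all. Any other user with $c_j<\tau-\beta$ is listed at a level at most $c_j+\beta$. That user is guessed correctly with probability at least $\lambda(\tau-\beta-c_j)$. The same bound is trivial when $c_j\ge\tau-\beta$, and it never exceeds $\lambda\tau\le1$. Averaging over users, the accuracy is at least
$$\lambda(\tau-\beta-\Delta)-(2|\mathcal T|+1)\eta-o(1).$$
Let $\eta\to0$ and then $\beta\to0$, and use (5). ∎

**Remark 2.** If columns are deleted but not reordered, there are at most $2^n=m^{O(1)}$ keys. For fixed $\eta$ and $\beta$, both schemes then run in time polynomial in $m$.

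**Remark 3.** Theorem 1 is unchanged if the matcher must output a permutation, as in [1]. Draw the permutation from the posterior law of $\Theta$, and let $q_l$ be the posterior law of the owner of row $l$. The conditional probability of success for that row is $\sum_jq_l(j)^2$. This is at least $q_l(\Lambda_\Delta(l))^2/k$ whenever $|\Lambda_\Delta(l)|\le k$, so Lemma 3 again gives the limit $1/k$.

## IV. Converse

We now construct mechanisms that hold every matching scheme to the accuracies above.

### A. Grouping

Under a grouping mechanism, condition on $(\mathbf X,\mathbf Z,\mathbf Y)$, on the partition, and on the set of released positions occupied by each group. The assignment of a group's members to its positions is still uniform. Each group therefore contributes at most one correct guess in expectation, and
$$\text{risk}\le\frac1m\,\mathbb E[\text{number of groups}].\tag{6}$$

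A *fractional cover* by a family of sets assigns weights $\omega(G)\ge0$ to its members so that $\sum_{G\ni j}\omega(G)\ge1$ for every $j$. We use the following form of the Frankl–Rödl–Pippenger theorem.

**Kahn's theorem** ([19]; see also [20]). *For all $K$ and $\epsilon>0$ there is $\zeta>0$ with the following property. Let $\omega$ be a fractional cover of a finite set by sets of size at most $K$, with $\sum_{G\ni i,j}\omega(G)\le\zeta$ for all $i\ne j$. Then some collection of at most $(1+\epsilon)\sum_G\omega(G)$ of these sets is a cover.*

Consider any rule that declares a set of users *admissible* based only on the multiset of their rows. Suppose that it admits all singletons and is closed under taking subsets. For $m$ i.i.d. rows, let $\rho_m$ be the least number of admissible sets that partition the users. Let $\rho_m^*$ be the least total weight of a fractional cover by admissible sets.

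**Lemma 4 (Rounding in a Larger Population).** *For each $\epsilon>0$ there is $C$, independent of the rule and of the row distribution, such that $M\ge Cm$ implies*
$$\frac{\mathbb E\rho_M}M\le\frac{\mathbb E\rho_m^*}m+\epsilon.$$

*Proof.* Let $K=\lceil3/\epsilon\rceil$. For each $m$-subset $U\subseteq[M]$, take an optimal fractional cover of $U$, of weight $\rho^*(U)$. By moving weight from sets to their subsets, we may assume that every user in $U$ is covered with weight exactly one. Split each set $G$ into at most $1+|G|/K$ pieces of size at most $K$, each carrying the weight of $G$. The resulting cover $\omega_U$ has total weight at most $\rho^*(U)+m/K$. Put
$$\omega=\binom{M-1}{m-1}^{-1}\sum_U\omega_U.$$
This covers every user with weight one, and every pair of users with weight at most $(m-1)/(M-1)\le1/C$. Its expected total weight is at most $M(\mathbb E\rho_m^*/m+1/K)$.

For large $C$, Kahn's theorem gives a cover whose size is at most $1+1/K$ times the total weight. Passing to subsets turns this cover into a partition. Since $\rho_m^*\le m$, the loss is at most $3/K$ per user. ∎

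**Lemma 5 (Existence of k-Anonymous Releases).** *If $r>R_k(\Delta)$, the users can be partitioned into groups of size at most $k$ whose expected number is $m/k+o(m)$. In particular, the expected number of users outside groups of size exactly $k$ is $o(m)$.*

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. Take an invariant minimizer $P$ in (1). If $\Delta>0$, mix in a small amount of a zero-cost law with $\mathsf X_1=\dots=\mathsf X_k\sim p$. We may thus assume that $J_k<(k-1)r$, and that the cost either has mean below $\Delta$ or vanishes almost surely. By Lemma 1, there is $\gamma>0$ with
$$J_i+2\gamma<(i-1)r\qquad(2\le i\le k).$$

For $i$ rows of length $N$, define
$$f_i(x_1,\dots,x_i)=\frac{P^N_{\mathsf X_1\cdots\mathsf X_i}(x_1,\dots,x_i)}{p^N(x_1)\cdots p^N(x_i)},$$
so that $f_1=1$. Let $\mathcal G$ consist of the $k$-tuples of rows that form a group and in which every subtuple of size $i\ge2$ has $f_i\le2^{N(J_i+\gamma)}$. This set is symmetric, and $P^N(\mathcal G)\to1$ by the law of large numbers. Let $f=f_k\mathbf 1_{\mathcal G}$.

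Consider $m'=\lfloor m/n\rfloor$ users. Give each $k$-set $G$ of them, with retained rows $X_G$, the weight
$$\omega(G)=f(X_G)\Big/\binom{m'-1}{k-1},$$
and let $\sigma_j=\sum_{G\ni j}\omega(G)$. Then $\mathbb E\sigma_j=P^N(\mathcal G)\to1$. Also $\mathbb E\sigma_j^2=\mathbb E[f(X_G)f(X_{G'})]$, where $G$ and $G'$ are independent uniform $k$-sets containing $j$.

The event $|G\cap G'|=i$ has probability $O((m')^{1-i})$. Given this event, the last expectation equals $\mathbb E h_i^2$, where $h_i$ is the conditional expectation of $f$ given $i$ of its arguments. We have $h_i\le f_i$ and $\mathbb Eh_i\le1$. For $i\ge2$, the function $h_i$ vanishes unless $f_i\le2^{N(J_i+\gamma)}$. Hence
$$\mathbb E\sigma_j^2\le1+\sum_{i=2}^kO\big((m')^{1-i}\,2^{N(J_i+\gamma)}\big)=1+o(1),$$
and so $\mathbb E|\sigma_j-1|\to0$.

Adding weight $(1-\sigma_j)^+$ to each singleton $\{j\}$ gives a fractional cover of expected weight at most $m'/k+o(m')$. Since $m/m'\to\infty$, Lemma 4 applies, with the groups of size at most $k$ as the admissible sets. This proves the first claim. The second follows because a partition into $\rho$ such groups has at most $k\rho-m$ groups of size below $k$. ∎

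### B. Independent Noise

For local mechanisms we need a strong converse that holds even when the matcher decodes all rows jointly.

**Lemma 6 (Strong Converse for Local Mechanisms).** *Let the pairs $(Z_j,\tilde Y_j)$, $j\in[m]$, be i.i.d. with law $P$. Put $\Gamma(z,y)=P(z,y)/(P_Z(z)P_Y(y))$, with $0/0=0$. For every $0<A<m$, the risk is at most*
$$P(\Gamma>A)+\frac6{\log(m/A)}.$$

*Proof.* See Appendix C. ∎

We will also use the following consequence of Markov's inequality:
$$P_Z\{z:\Gamma(z,y)>A\}\le1/A\quad\text{for every }y.\tag{7}$$

### C. Completing the Proofs

*Proof of the upper bound in Theorem 1.* If $r>R_k(\Delta)$, then Lemma 5 and (6) give $V_n(\Delta)\le1/k+o(1)$.

Now let $r>F(\Delta)$. Mixing a minimizer of (2) with a zero-cost channel gives a channel with $I\triangleq I(\mathsf Z;\mathsf Y)<r$, whose cost has mean below $\Delta$ or vanishes almost surely. Apply it to each retained entry. If a row exceeds the budget, release a zero-cost row in its place.

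Let $P$ and $\tilde P$ be the laws of $(Z_j,\tilde Y_j)$ before and after this correction, with ratios $\Gamma$ and $\tilde\Gamma$. Then $\|P-\tilde P\|\to0$. Choose $\gamma>0$ with $I+2\gamma<r$, and put $A'=2^{N(I+\gamma)}$ and $A=2^{N(I+2\gamma)}$. By (7) applied to $\tilde P$, and by the law of large numbers,
$$\tilde P(\tilde\Gamma>A)\le o(1)+P(\Gamma>A')+A'\,(P_Z\times P_Y)(\tilde\Gamma>A)\le o(1)+A'/A\to0.$$
Lemma 6 shows that the risk tends to zero. These bounds, together with the lower bound for $k=1$, also give the capacity formula. ∎

*Proof of the upper bound in Theorem 2.* Each $\Delta_k$, including $\Delta_\infty$, minimizes a linear cost under a convex constraint. As a function of $r$ it is therefore finite and convex, and hence continuous for $r>0$. It follows that for every $\beta>0$,
$$R_k(\Delta_k+\beta)<r,\qquad F(\Delta_\infty+\beta)<r.$$

Fix $\beta\in(0,\Delta)$ and a finitely supported $w$ with $\sum_kw_k\Delta_k\le\Delta-\beta$. Split the users into batches of sizes $\lfloor w_km\rfloor$, and release the $O(1)$ remaining users at zero cost. Each batch with $w_k>0$ has growth rate $R$. Apply to batch $k$ the corresponding mechanism above, with row budget $\Delta_k+\beta$. The average cost is at most $\Delta$.

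Revealing the batch of each released row can only increase the risk, and it makes the batches independent instances of the problem. The risk is therefore at most $\sum_kw_k/k+o(1)$, which gives $\limsup\bar V_n(\Delta)\le\psi(\Delta-\beta)$. The convex function $\psi$ is continuous at $\Delta>0$, so we may let $\beta\to0$. ∎

## V. Arbitrary Row Distributions

*Proof of Theorem 3(a).* Take the groups as the admissible sets. By linear programming duality, there are weights $w_j\ge0$ with $\sum_jw_j=\rho_m^*$ and $\sum_{j\in G}w_j\le1$ for every group $G$. The matcher knows $\mathbf X$ and can compute them.

For each released row $l$, the set $\{j:Y_l\in\mathcal B(X_j)\}$ is a group that contains the owner. Guess each of its members $j$ with probability $w_j$. This shows that $v_m\ge\mathbb E\rho_m^*/m$. Lemma 4 and (6) complete the proof. ∎

*Proof of Theorem 3(b).* Let $\theta=\epsilon/5$. Choose $C>1/\theta$ so that Lemma 4 holds with error $\theta$ and $6/\log(C\theta)\le\theta$.

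Consider tests $\varphi:\mathfrak Z^n\times\mathfrak Y^n\to[0,1]$ that satisfy $\mathbb E\varphi(Z_1,y)\le\theta/m$ for every fixed $y$. Consider also the row channels with budget $\Delta$. Both sets are compact and convex, so the minimax theorem gives
$$u\triangleq\max_\varphi\min_{\text{channel}}\mathbb E\varphi(Z_1,\tilde Y_1)=\min_{\text{channel}}\max_\varphi\mathbb E\varphi(Z_1,\tilde Y_1).$$
For the minimizing channel, the indicator of $\{\Gamma>m/\theta\}$ is an allowed test by (7). Hence $P(\Gamma>m/\theta)\le u$, and Lemma 6 with $M$ users gives
$$v_M^{\rm loc}(\Delta)\le u+\theta.\tag{8}$$

From now on, let $\varphi$ be the maximizing test. By identifiability, there is a function $\hat d$ with $\sum_zW(z|x)\hat d(z,y)=d(x,y)$ for all letters $x,y$. Extend it to rows by averaging. By Hoeffding's inequality, for all rows $x,y$,
$$\Pr\big(|\hat d(Z_1,y)-d(x,y)|>\epsilon/2\ \big|\ X_1=x\big)\le b\triangleq2e^{-\gamma n},$$
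where $\gamma>0$ depends only on $\epsilon$, $W$ and $d$. Choose $n_0$ so that $b(1+n\ln|\mathfrak Y|)\le\theta$ for all $n\ge n_0$.

Fix any mechanism for $m$ users. The matcher lists user $j$ for row $l$ with probability
$$\varphi(Z_j,Y_l)\,\mathbf 1\{\hat d(Z_j,Y_l)\le\Delta+\epsilon/2\}.$$
The law of $\tilde Y_j$ given $X_j$ is a row channel with budget $\Delta$, and $Z_j$ is independent of $\tilde Y_j$ given $X_j$. Each true pair is therefore listed with probability at least $u-b$.

Call a pair *far* if $d(X_j,Y_l)>\Delta+\epsilon$. Let $g(x,y)$ be the probability that a pair with rows $x,y$ is both far and listed. Then $g\le b$ and $\mathbb Eg(X_j,y)\le\theta/m$. Since $e^a\le1+2a$ on $[0,1]$, we have $\mathbb E\exp(\sum_jg(X_j,y)/b)\le e^{2\theta/b}$. Summing over $y$ and using Jensen's inequality gives
$$\mathbb E\max_y\sum_jg(X_j,y)\le2\theta+bn\ln|\mathfrak Y|.\tag{9}$$
The expected number of far listed pairs is at most $m$ times this bound.

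Let $\sigma$ be the least weight of a fractional cover of the users by the lists and the singletons. The matcher computes optimal dual weights $w_j\in[0,1]$, and for each row guesses each listed user $j$ with probability $w_j$. Given the lists and $\Theta$, the expected number of correct guesses is at least $\sigma$ minus the number of unlisted true pairs.

Now remove the far users from each list and cover them by singletons. What remains of each list is a group for budget $\Delta+\epsilon$. For that budget, $\rho_m^*$ is therefore at most $\sigma$ plus the number of far listed pairs. By (9),
$$v_m(\Delta)\ge\frac{\mathbb E\rho_m^*}m-(1-u+b)-\big(2\theta+bn\ln|\mathfrak Y|\big)\ge\frac{\mathbb E\rho_m^*}m+u-1-3\theta.$$
Lemma 4, (6) and (8) now give
$$v_m(\Delta)\ge v_M^{\rm grp}(\Delta+\epsilon)+v_M^{\rm loc}(\Delta)-1-5\theta,$$
which is the claim. ∎

## VI. Conclusion

We have determined the minimax re-identification risk of a random database when the publisher may use any data-dependent mechanism within a distortion budget. The optimum is attained by $k$-anonymity, by independent noise, or, under an average budget, by dividing the users among these mechanisms. Choosing the deleted columns adaptively and concealing their positions and order gives no further protection.

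Three limitations remain. Our risk measures the disclosure of identities, and the results do not address the inference of sensitive attributes. Theorem 1 does not describe the behavior exactly at its thresholds. Finally, the matching schemes require an identifiable channel. The mechanisms of Section IV do not, so for every $W$ our formulas are upper bounds on the minimax risk, but its exact value for non-identifiable channels is left open.

## Appendix

### A. Proof of Lemma 1

The feasible set in (1) is nonempty, compact, convex and invariant under permutations, and the objective is continuous and convex. Averaging a minimizer over all permutations therefore gives an invariant minimizer.

For an invariant law,
$$J_i=\sum_{a=2}^iI(\mathsf X_a;\mathsf X_1,\dots,\mathsf X_{a-1}).$$
The $a$th term equals $I(\mathsf X_1;\mathsf X_2,\dots,\mathsf X_a)$, which is nondecreasing in $a$. So the averages $J_i/(i-1)$ are nondecreasing. Dropping one coordinate from an invariant minimizer for $k+1$ then gives $R_k\le R_{k+1}$.

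Finally, $H(\mathsf X_1,\dots,\mathsf X_k)\le H(\mathsf Y)+\sum_aH(\mathsf X_a|\mathsf Y)$. For an invariant minimizer, this and data processing give
$$J_k\ge kI(\mathsf X_1;\mathsf Y)-H(\mathsf Y)\ge kF(\Delta)-\log|\mathfrak Y|.\qquad∎$$

### B. Proof of Lemma 2

We use two standard bounds. First, if $\Sigma$ is a sum of independent $[0,1]$-valued variables with $\mathbb E\Sigma\le\nu\le u$, then
$$\Pr(\Sigma\ge u)\le(e\nu/u)^u.\tag{10}$$
When $\nu=o(m)$ and $u$ is a fixed positive multiple of $m$, this bound is doubly exponentially small in $n$. It then survives a union bound over $(n!)^{O(1)}$ choices of keys.

Second, for fixed rows $x,y$ of length $N$ and $Z\sim W^N(\cdot|x)$, Hoeffding's inequality gives
$$\Pr\big(\|\pi(Z,y)-W\pi(x,y)\|>\xi/2\big)\le2^{-\gamma_1N}\tag{11}$$
for some $\gamma_1=\gamma_1(\xi)>0$ and all large $N$. Because the mechanism does not see $\mathbf Z$, the rows $Z_j$ are independent with laws $W^n(\cdot|X_j)$ given $(\mathbf X,S,\mathbf Y,\Theta)$.

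*Choice of $\xi$.* Let $p_Z$ be the law of an entry of $\mathbf Z$. For $V\in W\mathcal K_t$, we have $D(V\|p_Z\times V_{\mathsf Y})\ge F(t)>r$. Likewise, if the $(\mathsf X_a,\mathsf Y)$-marginal of a law $P$ lies in $\mathcal K_{t_a}$ for each $a$, then $P$ is feasible in (1) at budget $\frac1k\sum_at_a$. There are finitely many choices of $t$, $k$ and $(t_a)$. By compactness and lower semicontinuity, there are $\xi,\gamma_2>0$ such that:

- (A) Every $V$ within $\xi$ of $W\mathcal K_t$, for $t\in\mathcal T$, has $D(V\|p_Z\times V_{\mathsf Y})\ge r+\gamma_2$.
- (B) For levels as in part 3, every $P$ whose $(\mathsf X_a,\mathsf Y)$-marginals are within $2\kappa\xi$ of the respective $\mathcal K_{t_a}$ has $D(P_{\mathsf X_1\cdots\mathsf X_k}\|p^k)\ge(k-1)r+\gamma_2$.

This choice does not involve $\epsilon$.

*Part 1.* By compactness, there is $\xi'>0$ such that every $Q$ with $\mathbb E_Qd\le t$ and $\|Q_{\mathsf X}-p\|\le\xi'$ is within $\xi/2$ of $\mathcal K_t$. For a fixed key, the expected number of rows $X_j^s$ whose type is farther than $\xi'$ from $p$ is $o(m)$. By (10), with probability $1-o(1)$ this number is at most $\epsilon m/2$ for every key, and in particular for $S$.

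Any other user with $c_j\le t$ has a true pair that passes, unless the event in (11) occurs for that pair. By Markov's inequality, with probability $1-o(1)$ this happens for at most $\epsilon m/2$ users.

*Part 2.* We first prove a bound that holds for every possible released row, in the manner of [22]. Fix $t$. Let $g(x,y)$ be the probability, over $Z\sim W^N(\cdot|x)$, that a pair with retained row $x$ and released row $y$ passes without being genuine. By (3), such a pair has $\|\pi(Z,y)-W\pi(x,y)\|>\xi$. Hence $g\le2^{-\gamma_1N}$ by (11).

For fixed $s$ and $y$, the row $Z_j^s$ has law $p_Z^N$. It has joint type $V$ with $y$ with probability at most $2^{-ND(V\|p_Z\times V_{\mathsf Y})}$. By (A),
$$\mathbb E\,g(X_j^s,y)\le(N+1)^{|\mathfrak Z||\mathfrak Y|}\,2^{-N(r+\gamma_2)}.$$
Let $\gamma=\min\{\gamma_1,\gamma_2/2\}$. For large $n$, the variables $2^{\gamma N}g(X_j^s,y)$, $j\in[m]$, are independent, lie in $[0,1]$, and have total mean at most one. Apply (10) with $u=n^2$, and take a union bound over the at most $n!\,|\mathfrak Y|^n$ pairs $(s,y)$. With probability $1-o(1)$,
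$$\sum_jg(X_j^s,y)\le n^22^{-\gamma N}\quad\text{for all }s\text{ and }y.\tag{12}$$

Condition on $(\mathbf X,\mathbf Y)$ satisfying (12), and fix $s$. For each user $j$, consider the event that $j$ belongs to a passing pair that is not genuine. It depends only on $Z_j$, so these events are independent. Their probabilities sum to at most
$$\sum_l\sum_jg(X_j^s,Y_l)\le mn^22^{-\gamma N}=o(m).$$
Now (10) and a union bound over keys and levels prove part 2.

*Part 3.* Fix the keys and levels. Call a tuple of distinct users *bad* if, for some $y\in\mathfrak Y^N$, every $\pi(X_{j_a}^{s_a},y)$ is within $2\kappa\xi$ of $\mathcal K_{t_a}$. This property depends only on the rows of those users, and every tuple in part 3 is bad.

The $k$ rows $X_{j_a}^{s_a}$ are i.i.d. with law $p^N$. By (B), the expected number $\nu$ of bad tuples satisfies
$$\nu\le m^k(N+1)^{|\mathfrak X|^k}\,2^{-N((k-1)r+\gamma_2)}=o(m).$$
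Disjoint tuples are bad independently. As in [23], the probability that $u$ disjoint bad tuples exist is therefore at most $\nu^u/u!\le(e\nu/u)^u$. Take $u=\lceil\epsilon m\rceil$, and apply a union bound over $k$, the levels, and the at most $(n!)^k$ choices of keys. ∎

### C. Proof of Lemma 6

We may assume that the scheme is deterministic. Call a user and that user's released row *good* if their true pair has $\Gamma\le A$. Let $w=P(\Gamma\le A)$. We may assume $w>0$, and we let $P'$ be $P$ conditioned on this event. Let $\mathcal O$ consist of $(\mathbf Z,\mathbf Y)$ together with the index pairs $(j,\Theta(j))$ of all users who are not good. We bound $H(\Theta|\mathcal O)$ from both sides.

Condition on the revealed index pairs, and let $m'$ be the number of good users. The rest of $\Theta$ is uniform over $m'!$ bijections. The good pairs of rows are i.i.d. with law $P'$ and are independent of the other rows. Use the product of $P_Z$ and $P_Y$ on the good rows as a reference law. This bounds the mutual information between the bijection and $(\mathbf Z,\mathbf Y)$ by
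$$m'D(P'\|P_Z\times P_Y)=m'\big(\mathbb E_{P'}\log\Gamma-\log w\big).$$
We have $\log m'!\ge m'\log(m'/e)$ and $\mathbb Em'=wm$. Jensen's inequality therefore gives
$$\frac{H(\Theta|\mathcal O)}m\ge\mathbb E\Big[\mathbf 1_{\rm good}\log\frac m\Gamma\Big]+2w\log w-w\log e\ge\mathbb E\Big[\mathbf 1_{\rm good}\log\frac m\Gamma\Big]-3.\tag{13}$$
Here and below, expectations refer to a uniformly chosen released row and its owner.

For the upper bound, put $\Gamma'=\Gamma\,\mathbf 1\{\Gamma\le A\}$ and $\Sigma_l=\sum_j\Gamma'(Z_j,Y_l)$. The owner contributes at most $A$ to $\Sigma_l$, and every other user contributes at most one in expectation. Hence $\mathbb E\Sigma_l\le2m$, and $\mathbb E\log(1+\Sigma_l/m)<2$.

For a good row $l$, define a distribution on users, computable from $\mathcal O$, by
$$q_l(j)=\frac12\mathbf 1\{j=\phi(l)\}+\frac{\Gamma'(Z_j,Y_l)}{2\Sigma_l}.$$
Write "wrong" for the event $\phi(l)\ne\Theta^{-1}(l)$. At the true owner,
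$$-\log q_l\le1+\mathbf 1_{\rm wrong}\log\frac m\Gamma+\log\Big(1+\frac{\Sigma_l}m\Big).$$
The owners of the other rows are determined by $\mathcal O$. Since entropy is subadditive and is bounded by cross-entropy,
$$\frac{H(\Theta|\mathcal O)}m\le3+\mathbb E\Big[\mathbf 1_{\rm good}\mathbf 1_{\rm wrong}\log\frac m\Gamma\Big].\tag{14}$$

Comparing (13) and (14) gives $\Pr(\text{good and correct})\,\log(m/A)\le6$. Adding the probability $P(\Gamma>A)$ that the row is not good proves the lemma. ∎
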